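# Valid Substitutes for Arbitrary Unobserved Heterogeneity in Longitudinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent-variable methods for individualized treatment effects replace an unobserved static variable by a learned substitute. Existing guarantees for this step typically need finitely many latent classes, completeness conditions, or exact recovery of the substitute. We give a finite-horizon guarantee that needs none of these. The true process may be any mixture of time-homogeneous, finite-order Markov models with bounded densities, on a general state space. Quantitative conditions are imposed only on the fitted model. When the two models agree on $T$ periods, their posterior moments of the augmented treatment effect after $t$ periods agree up to an error exponentially small in $T-t$. The posterior distributions agree up to $O(1/(T-t))$ in Wasserstein distance. Both rates are optimal, and the constants do not depend on any dimension or smoothness. We deduce a near-oracle inequality governed by the information content of the substitute alone.

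## 1 Introduction

Two patients with identical records can react differently to one drug because of a genotype that was never measured. The *Conditional Average Treatment Effect (CATE)* averages over such a trait $\mathbf U$. The *Augmented CATE (ACATE)* conditions on it. Longitudinal data offer a route to the ACATE, because a static trait leaves a trace in every period.

**Substitutes and Existing Guarantees.** El Bouchattaoui et al. (2025) learn a substitute $\mathbf Z$ with their Causal Dynamic Variational Autoencoder (CDVAE). Given $\mathbf Z$, the responses must follow a conditional Markov model of order $p$, written CMM($p$). Their identification formula expresses the ACATE given $\mathbf Z$ through regressions on $\mathbf Z$. The link to $\mathbf U$ is their validity theorem (Theorem 6 there). It states that every static variable influencing the whole response series is measurable with respect to $\mathbf Z$ and the history.

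That theorem gives no bound on the difference between the two ACATEs. It also needs further hypotheses: Proposition 10 gives a counterexample at every horizon.

**Our Focus.** We ask how wrong a substitute can be when it reproduces the observed distribution. An analyst can inspect the fitted model but not the true one, so we place the quantitative assumptions on the fitted model. The true $\mathbf U$ may be infinite-dimensional, for example a separate discontinuous response function for each individual.

**Our Approach.** Paths that return repeatedly to the current state have identified likelihoods, even on continuous spaces where such paths have probability zero. These likelihoods force the true model to inherit the mixing behavior of the fitted one, up to exponentially rare exceptions. Treatment effects can then be approximated by polynomials with identified expectations.

**Contributions.** (1) We prove that posterior moments of treatment effects transfer from the substitute to the truth with exponentially small error, and distributions with error of order $1/(T-t)$ (§4.1). This holds for static hidden confounders as well as adjustment variables. (2) We bound the individual-level distance to the oracle ACATE without restricting the complexity of $\mathbf U$, and obtain a corrected measurability theorem (§4.2). (3) We show that both rates in (1) are optimal and that neither time homogeneity nor boundedness can be dropped (§5).

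## 2 Related Work

**Probabilistic Modeling and Substitutes.** The deconfounder (Wang and Blei, 2019) assumes that the data pinpoint the substitute. Hatt and Feuerriegel (2024) develop a sequential version. D'Amour (2019) and Grimmer et al. (2023) explain the difficulties that arise with finitely many measurements. Adams and Hansen (2024) obtain finite-sample bounds for a finite latent variable and conditionally independent measurements. Our main theorem allows feedback and requires no recovery of either latent variable.

**Identification of Dynamic Mixtures.** Short panels identify finite mixtures under rank conditions (Kasahara and Shimotsu, 2009; Higgins and Jochmans, 2023; Ahn and Kasahara, 2026), and continuous latent states under injectivity conditions (Hu and Shum, 2012). Without such conditions, point identification can fail at every horizon. We determine the order of the remaining ambiguity.

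**Causal Inference in Long Panels.** Chernozhukov et al. (2013) obtain shrinking bounds on average effects, exponentially tight in some cases, for discrete regressors. Beyhum et al. (2026) obtain exponentially small bias under a specified likelihood. Chernozhukov et al. (2026) allow infinite-dimensional heterogeneity, using smoothness and a condition akin to strict exogeneity. Zhang (2026) allows feedback and time effects, with finite-dimensional heterogeneity and an informativeness condition. These papers provide estimators, whereas we study identification. To our knowledge, no earlier rate covers unknown nonsmooth dynamics, continuous states and unrestricted heterogeneity together.

**Origins of the Tools.** Decomposing a mixture of Markov chains into return loops goes back to Diaconis and Freedman (1980). The fact that closed walks determine bridges belongs to the theory of reciprocal processes (Conforti and Léonard, 2017). Vandermeulen and Scott (2019) use even moments to constrain a rival mixture of unknown size. The passage from moments to Wasserstein distance and the Chebyshev lower bound follow Kong and Valiant (2017) and Tian et al. (2017); the latter prove the $1/T$ rate for mixtures of coins. Our chain-rule argument is standard (Yang and Barron, 1999).

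## 3 Problem Definition

In period $t$ we observe $O_t=(\mathbf X_t,W_t,Y_t)$, consisting of (1) **covariates** in a standard Borel space $\mathcal X$; (2) a **binary treatment**; and (3) an **outcome** in a Borel set $\mathcal Y\subset[0,1]$. Fix reference probability measures $\nu_X$ on $\mathcal X$ and $\mu$ on $\mathcal Y$. Put $\nu=\nu_X\otimes\mathrm{Unif}\{0,1\}$ and $\lambda=\nu\otimes\mu$.

Write $\mathcal D_t=(O_1,\dots,O_t)$ and $\mathbf H_t=(\mathcal D_{t-1},\mathbf X_t)$. For a fixed $p\ge1$, the *window* is $S_t=(O_{t-p+1},\dots,O_t)$. We abbreviate $a=(x,w)$ and $o=(a,y)$.

**Assumption 1 (Homogeneous CMM($p$)).** The variable $\mathbf U$ takes values in a standard Borel space. For $t>p$, given $\mathbf U=u$ and a history $d$ with last window $s$, the observation $O_t$ has $\lambda$-density
$$g_t(a\mid d)\,k_u(o\mid s),\qquad k_u(o\mid s)=\pi_u(a\mid s)\,f_u(y\mid s,a).$$
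Here $g_t>0$ and $\pi_u$ are $\nu$-probability densities, $f_u$ is a $\mu$-probability density, and all are jointly measurable. One of two cases holds:

1. **Adjustment variable:** $\pi_u\equiv1$. Covariates and treatments may depend on the entire past.
2. **Static confounder:** $g_t\equiv1$.

For $t\le p$ the same form holds, with $\pi_u$ and $f_u$ allowed to depend on $t$ and $d$. All the functions $\pi_u,f_u$ are bounded by some common finite constant.

The value of this constant enters none of our bounds.

**Assumption 2 (Positive Substitute).** A second model, with latent variable $\mathbf Z$ and its own kernels $k_z=\pi_zf_z$, satisfies Assumption 1 in the same case and with the same $g_t$. Moreover:

1. **Fit.** Both models give $\mathcal D_T$ the same law.
2. **Positivity.** For some $\kappa\ge2$, we have $\kappa^{-1}\le k_z(o\mid s)\le\kappa$ for all $z,s,o$.

**Remark 3.** In the adjustment case, positivity concerns only the decoder. It holds for a Gaussian decoder truncated to $[0,1]$, with bounded mean and fixed variance. It also holds for a categorical decoder with bounded logits. If the two models have different orders, take $p$ to be the larger.

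Under consistency and ignorability given $(\mathbf H_t,\mathbf U)$, the true ACATE is
$$\tau_u(s,x)=\int y\,\{f_u(y\mid s,x,1)-f_u(y\mid s,x,0)\}\,\mu(dy).$$
The substitute ACATE $\tau_z$ is defined from $f_z$ in the same way.

> **Inference Problem.** The data cannot distinguish $\mathbf Z$ from $\mathbf U$. How far apart can $\tau_{\mathbf Z}$ and $\tau_{\mathbf U}$ be, in distribution and for a given individual?

Throughout, $C$ and $c$ are positive constants that depend **only on $p$ and $\kappa$**. They may change from line to line.

## 4 Validity of Substitutes

### 4.1 What Does a Fitted Substitute Reveal about the True Effects?

Fix a history $d_t$ with last window $s_0$, and finitely many *contexts* $(s,x)$. A context is either *current*, meaning $s=s_0$, or *free*, meaning that $s$ is a separate variable. Free contexts describe situations the individual may never encounter. "Almost every" refers to the law of $\mathcal D_t$, times $\nu_X$ for each $x$, times $\lambda^p$ for each free $s$.

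A *query* consists of one of these contexts, a treatment $w$, and a measurable $\varphi:\mathcal Y\to[-1,1]$. Its value is
$$\theta_u=\int\varphi(y)\,f_u(y\mid s,x,w)\,\mu(dy).$$
Queries include the means and distribution functions of both potential outcomes. Appendix A contains all proofs.

**Theorem 4 (Finite-Horizon Validity).** *Under Assumptions 1 and 2, let $p\le t<T$ and $N=T-t$. For almost every history and choice of contexts, every $m\ge1$, and all queries $\theta^1,\dots,\theta^m$, with repetitions allowed,*
$$\left|\mathbb E\Big[\prod_{i=1}^m\theta^i_{\mathbf U}\,\Big|\,d_t\Big]-\mathbb E\Big[\prod_{i=1}^m\theta^i_{\mathbf Z}\,\Big|\,d_t\Big]\right|\le C^m e^{-cN}.$$

The theorem assumes no positivity, recurrence or mixing of the true kernels $k_u$. It controls a number of moments proportional to $N$, which is enough to compare distributions.

**Corollary 5 (Distribution and Risk of the ACATE).** *In the same setting, for almost every history and context $(s,x)$,*
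$$\mathsf W_1\big(\mathrm{Law}(\tau_{\mathbf U}(s,x)\mid d_t),\ \mathrm{Law}(\tau_{\mathbf Z}(s,x)\mid d_t)\big)\le \frac CN,$$
*where $\mathsf W_1$ is the 1-Wasserstein distance. For every predictor $\hat\tau=\hat\tau(d_t,s,x)\in[-1,1]$,*
$$\Big|\mathbb E[(\tau_{\mathbf U}(s,x)-\hat\tau)^2\mid d_t]-\mathbb E[(\tau_{\mathbf Z}(s,x)-\hat\tau)^2\mid d_t]\Big|\le Ce^{-cN}.$$

The first expectation is the Precision in Estimation of Heterogeneous Effects (PEHE) against the unobserved oracle. It can therefore be computed inside the fitted model, up to an exponentially small error.

> **Intuition behind Theorem 4.** Traversing a loop from $s_0$ back to $s_0$ a total of $m$ times raises its likelihood to the power $m$. Loop likelihoods therefore have matching high moments in the two models. A bound that always holds in the fitted model must then hold with high probability in the true one. The law of an outcome given both its past and a distant future window is a ratio of loop likelihoods. In the fitted model this ratio barely depends on the future window, so the same is true in the true model. Averaging over that window recovers the true outcome law.

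The result is stable under small relative errors in the fit.

**Proposition 6 (Approximate Fit).** *Replace exact fit by $|p_{\mathbf U}-p_{\mathbf Z}|\le\delta\,p_{\mathbf Z}$ almost everywhere, where $p_{\mathbf U},p_{\mathbf Z}$ are the two densities of $\mathcal D_T$ and $0<\delta\le1/2$. Then Theorem 4 and Corollary 5 hold with $N$ replaced by $\min\{T-t,\log(1/\delta)\}$.*

### 4.2 When Does the Substitute Match the Oracle for Each Individual?

We now place $\mathbf U$, $\mathbf Z$ and the data on one probability space. Any joint law is allowed, provided that $(\mathbf U,\mathcal D_T)$ and $(\mathbf Z,\mathcal D_T)$ follow their respective models. For example, $\mathbf Z$ may be sampled from the fitted posterior.

**Theorem 7 (Near-Oracle Inequality).** *Suppose Assumptions 1 and 2 hold in the adjustment case, $T>p$, and all propensity scores lie in $[\eta,1-\eta]$ for some $\eta>0$. Then*
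$$\frac1{T-p}\sum_{t=p}^{T-1}\mathbb E\big[\{\tau_{\mathbf U}(S_t,\mathbf X_{t+1})-\tau_{\mathbf Z}(S_t,\mathbf X_{t+1})\}^2\big]\le\frac{4\eta^{-1}I(\mathbf Z;\mathcal D_T)+C}{T-p}.$$
*The mutual information $I(\mathbf Z;\mathcal D_T)$ is at most $\log K$ if $\mathbf Z$ takes $K$ values. It is at most $d_z\log\lceil LT\rceil+1$ if $\mathbf Z\in[0,1]^{d_z}$ and, in every period, $\log f_z$ is $L$-Lipschitz in $z$ for the sup norm, with $L>0$.*

The mutual information equals the expected divergence of the exact posterior from the prior, the usual regularizer in a variational autoencoder. No complexity measure of $\mathbf U$ appears.

At an infinite horizon we obtain a corrected measurability statement, in which the history is no longer needed. It is in the spirit of classical uniqueness results for mixtures of recurrent chains.

**Theorem 8 (Measurability).** *Let $\mathbf U,\mathbf Z,(O_t)_{t\ge1}$ be defined on one probability space. Suppose Assumptions 1 and 2 hold for all $T$, and the $g_t$ are bounded below by a common positive constant. Then, almost surely, $f_{\mathbf U}=f_{\mathbf Z}$ almost everywhere. If distinct values of $u$ give kernels $f_u$ that differ on a set of positive measure, then $\mathbf U$ is almost surely a measurable function of $\mathbf Z$.*

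## 5 Optimality

**Proposition 9 (Matching Lower Bounds).** *For every $p,N\ge1$, with $t=p$ and $T=p+N$, each of the following occurs for a pair of adjustment models satisfying Assumptions 1 and 2 with $\kappa=2$. Each occurs at a current context of positive probability.*

1. *The Wasserstein distance in Corollary 5 equals $1/(2N+2)$.*
2. *The posterior second moments of the ACATE differ by at least $8^{-N-5}$.*

Thus the order $1/N$ is sharp, and the exponential rate is sharp up to the constant in the exponent.

**Proposition 10 (Necessity of the Assumptions).** *For every $T>p$, there are adjustment models of the following two kinds whose data are fitted exactly by a constant substitute with $k_z\equiv1$, and hence $\tau_z\equiv0$.*

1. *The true densities are bounded but depend on time, and $|\tau_{\mathbf U}|=1/2$ in every period. The variable $\mathbf U$ influences every potential outcome but is not measurable with respect to $(\mathbf Z,\mathbf H_T)$.*
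2. *The true densities are time-homogeneous and each is bounded, but they have no common bound. For every $u$, the average of $\tau_u$ over free contexts is at least $1/4$.*

## 6 Discussion

**Consequences for the Deconfounder.** In the confounder case, Theorem 4 compares any two homogeneous Markov explanations of the joint process, one of which is positive. Their posterior mean effects differ by an exponentially small amount. Within this class, this quantifies the non-identifiability raised by D'Amour (2019), without any pinpointing assumption.

**Limitations.**

1. Our model is narrower than the CMM($p$) of El Bouchattaoui et al. (2025), whose response law may use the entire covariate and treatment history. Proposition 10 shows that some restriction is unavoidable.
2. The results concern population distributions. Learning those distributions from finitely many individuals requires further assumptions.
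3. The constants deteriorate as $p$ and $\kappa$ grow. The bounds do not cover untruncated Gaussian decoders or a decoder variance tending to zero.

**Conclusion.** A positive substitute that fits a homogeneous Markov panel determines the true distribution of treatment effects at the optimal rate, however complex the true latent variable is. Natural next steps are unbounded outcomes and the sharp dependence on $p$ and $\kappa$.

## References

- Adams, J. and Hansen, N. R. (2024). Substitute adjustment via recovery of latent variables. arXiv:2403.00202.
- Ahn, Y. and Kasahara, H. (2026). Event-study designs for discrete outcomes with latent transition heterogeneity. arXiv:2603.07914.
- Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
- Chernozhukov, V., Deaner, B., Gao, Y., Hausman, J. and Newey, W. (2026). Linear estimation of structural and causal effects for nonseparable panel data. arXiv:2607.28291.
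- Chernozhukov, V., Fernández-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81.
- Conforti, G. and Léonard, C. (2017). Reciprocal classes of random walks on graphs. *Stochastic Processes and their Applications* 127.
- D'Amour, A. (2019). On multi-cause approaches to causal inference with unobserved confounding. *AISTATS*.
- Diaconis, P. and Freedman, D. (1980). De Finetti's theorem for Markov chains. *Annals of Probability* 8.
- El Bouchattaoui, M., Tami, M., Lepetit, B. and Cournède, P.-H. (2025). Causal dynamic variational autoencoder for counterfactual regression in longitudinal data. *TMLR*. arXiv:2310.10559.
- Grimmer, J., Knox, D. and Stewart, B. (2023). Naïve regression requires weaker assumptions than factor models to adjust for multiple cause confounding. *JMLR* 24.
- Hatt, T. and Feuerriegel, S. (2024). Sequential deconfounding for causal inference with unobserved confounders. *CLeaR*. arXiv:2104.09323.
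- Higgins, A. and Jochmans, K. (2023). Identification of mixtures of dynamic discrete choices. *Journal of Econometrics* 237.
- Hu, Y. and Shum, M. (2012). Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics* 171.
- Kasahara, H. and Shimotsu, K. (2009). Nonparametric identification of finite mixture models of dynamic discrete choices. *Econometrica* 77.
- Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Annals of Statistics* 45.
- Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.
- Vandermeulen, R. and Scott, C. (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics* 47.
- Wang, Y. and Blei, D. (2019). The blessings of multiple causes. *JASA* 114.
- Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* 27.
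- Zhang, W. (2026). Causal inference under dynamic selection and latent heterogeneity. arXiv:2609.17170.

## A Proofs

### A.1 Identification of Paths with Repetitions

Let $\ell_u(d_j)$ be the product of the factors $\pi_uf_u$ along a path $d_j$. Let $\bar\ell_{\mathbf U}$ be its average over the prior, and define $\bar\ell_{\mathbf Z}$ likewise. Dividing the data densities by the positive factors $g_t$ gives
$$\bar\ell_{\mathbf U}=\bar\ell_{\mathbf Z}\qquad\lambda^j\text{-a.e., for every } j\le T.\tag{1}$$
The posterior given $d_t$ is the prior reweighted by $\ell_u(d_t)/\bar\ell_{\mathbf U}(d_t)$. We first extend (1) to certain null sets.

**Lemma 11 (Tied Coordinates).** *Fix the treatments in a path of length $j\le T$. Partition its covariate coordinates into classes, and likewise its outcome coordinates, so that members of one class are more than $p$ periods apart. Give each class an independent value from its reference measure. Then (1) holds almost surely at the resulting path $\xi$.*

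**Proof.** Take increasing finite partitions that generate the Borel sets of $\mathcal X$ and $\mathcal Y$. Form $\xi^{(l)}$ by resampling every covariate and outcome of $\xi$ independently, from the reference measure conditioned on its level-$l$ cell. The law of $\xi^{(l)}$ is absolutely continuous with respect to $\lambda^j$. Hence (1) holds almost surely at $\xi^{(l)}$.

Let $h(u,\cdot)$ be one factor of $\ell_u$. It involves at most $p+1$ consecutive periods, and so at most one member of each class. Under both $\xi$ and $\xi^{(l)}$, its covariate and outcome arguments therefore have the product reference law. Its average $h_l$ over product cells takes the same value at both paths. With $\mathbf U$ drawn independently from its prior,
$$\mathbb E|h(\mathbf U,\xi)-h(\mathbf U,\xi^{(l)})|\le2\|h-h_l\|_{L^1}\to0$$
by martingale convergence. All factors are bounded, so $\bar\ell_{\mathbf U}(\xi^{(l)})\to\bar\ell_{\mathbf U}(\xi)$ in $L^1$. The same holds for $\mathbf Z$. ∎

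### A.2 Loops and Their Moments

We suppress the latent value, and each definition applies to both models. Put $r=p+1$. For $j\ge p$, let $q_j(s,v)$ be the $\lambda^p$-density of the window after $j$ steps of the kernel $k$ started at $s$. Explicitly, multiply $j$ factors of $k$, fix the last $p$ observations to be $v$, and integrate out the others.

For a query $(s,a,\varphi)$, define the *entry weight*
$$\gamma=\begin{cases}\pi(a\mid s_0)&\text{for a current context},\\ q_r(s_0,s)\,\pi(a\mid s)&\text{for a free context}.\end{cases}$$
Let $s^y$ be the window obtained from $s$ by appending $(a,y)$ and dropping the oldest observation. For $j\ge r$, put
$$A_j(v)=\gamma\int\varphi(y)f(y\mid s,a)\,q_j(s^y,v)\,\mu(dy).$$
Let $B_j(v)$ be the same expression with $\varphi=1$. Then
$$|A_j(v)|\le B_j(v),\qquad\int A_j(v)\,\lambda^p(dv)=\gamma\theta,\qquad\int B_j(v)\,\lambda^p(dv)=\gamma.\tag{2}$$

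Write $Q(v)=q_r(s_0,v)$ and $R(v)=q_r(v,s_0)$. The *loops of degree $j$* are
$$A_j:=A_j(s_0),\qquad B_j:=B_j(s_0),\qquad A_j(v)R(v),\qquad B_j(v)R(v),$$
for any query. We also count $Q(v)R(v)$ as a loop of degree $r$. A loop of degree $j$ integrates over walks from $s_0$ to $s_0$ whose length lies between $r$ and $4j$. In a polynomial of loops, degrees add under multiplication.

Fix an integer $n$ with $r\le n\le N/20$. For a weight $\omega(v)\in\{1,Q(v),B_n(v)\}$, define
$$\mathbb M^{\mathbf U}_\omega(du,dv)=\omega_u(v)\,\mathbb P(du\mid d_t)\,\lambda^p(dv),$$
and define $\mathbb M^{\mathbf Z}_\omega$ likewise.

**Lemma 12 (Moment Transfer).** *For almost every history and choice of contexts, every loop polynomial $F$ of degree at most $4n$ satisfies*
$$\int F\,d\mathbb M^{\mathbf U}_\omega=\int F\,d\mathbb M^{\mathbf Z}_\omega.$$

**Proof.** It suffices to treat a monomial. Append its walks to $d_t$ one after another. If $\omega\ne1$, finish with the walk to $v$ that defines $\omega$. This adds at most $16n+4n\le N$ periods. Every walk starts after a copy of $s_0$. By homogeneity, $\ell_u$ of the whole path is $\ell_u(d_t)$ times the product of the walk likelihoods.

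Successive copies of a coordinate of $s_0$ are at least $r>p$ periods apart. Any other tied coordinate belongs to a context or to $v$, and occurs at most once per walk. Two of its occurrences are separated by a full copy of $s_0$, so they too are more than $p$ periods apart.

Lemma 11 therefore applies. Divide by $\bar\ell_{\mathbf U}(d_t)=\bar\ell_{\mathbf Z}(d_t)>0$, multiply by the relevant functions $\varphi$, and integrate over $v$ and the intermediate coordinates. There are finitely many patterns of ties and treatments. Fubini's theorem thus gives one exceptional set that works for all choices of $\varphi$. ∎

From now on, fix a history and contexts outside this exceptional set.

### A.3 Transfer of Mixing to the True Model

Put $b=\kappa^{3p+1}$. In the fitted model $q_j\in[\kappa^{-p},\kappa^p]$ and $\pi\in[\kappa^{-1},\kappa]$. Hence
$$\gamma,\quad B_j,\quad B_j(v)R(v),\quad Q(v)R(v)\ \in\ [1/b,\,b].\tag{3}$$
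In particular, each $\mathbb M^{\mathbf Z}_\omega$ has mass at most $b$. By Lemma 12, so does each $\mathbb M^{\mathbf U}_\omega$.

The fitted $p$-step kernel dominates $\kappa^{-p}\lambda^p$, so it contracts the oscillation of any bounded function by the factor $1-\kappa^{-p}$. Apply this to $q_p(\cdot,v)$ and put $\rho=(1-\kappa^{-p})^{1/p}$. We obtain a limit $q_\infty$, depending on $z$, with
$$|q_j(s,v)-q_\infty(v)|\le C\rho^j.\tag{4}$$
Thus $A_j(v)=\gamma\theta q_\infty(v)+O(\rho^j)$ and $B_j(v)=\gamma q_\infty(v)+O(\rho^j)$, uniformly.

Define the loop polynomial of degree $2n$
$$\Delta(v)=A_n(v)R(v)\,B_n-B_n(v)R(v)\,A_n.$$
There is a constant $M\ge1$, depending only on $p$ and $\kappa$, such that in the fitted model
$$|\Delta(v)|\le M\rho^n,\qquad|F_j-F_{j-1}|\le M\rho^j\quad(j>r),\tag{5}$$
where $F_j$ is any of $A_j$, $B_j$ and $B_j(v)R(v)$.

Choose a constant $j_0\ge r$ with $M\sum_{j>j_0}\rho^{j/4}\le1/(4b)$, and assume $n>j_0$. Call a sequence $(F_j)_{j_0\le j\le n}$ *tame* if
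$$|F_{j_0}|\le2b\quad\text{and}\quad|F_j-F_{j-1}|\le M\rho^{j/2}\ \text{ for } j_0<j\le n.$$
Call it *positively tame* if also $F_{j_0}\ge1/(2b)$. In that case $F_n\ge1/(4b)$.

**Lemma 13 (Inherited Bounds).** *Fix a query and a weight $\omega$. The following hold everywhere in the fitted model, and outside a set of $\mathbb M^{\mathbf U}_\omega$-measure at most $Ce^{-cn}$ in the true model:*

1. *$(A_j)$ is tame, and $(B_j)$ and $(B_j(v)R(v))$ are positively tame.*
2. *$B_r(v)R(v)\ge1/(2b)$ and $Q(v)R(v)\le2b$.*

**Proof.** The fitted case follows from (2), (3) and (5).

Suppose $F$ has degree at most $j\le n$, and $|F|\le\beta$ in the fitted model. The power $F^{2\lceil n/j\rceil}$ has degree at most $4n$. Lemma 12 and Markov's inequality give
$$\mathbb M^{\mathbf U}_\omega(|F|>\Lambda\beta)\le b\,\Lambda^{-2n/j}\qquad(\Lambda>1).\tag{6}$$
We use this in three ways.

- For an increment $F_j-F_{j-1}$, take $\beta=M\rho^j$ and $\Lambda=\rho^{-j/2}$. The right side is $b\rho^n$.
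- For an upper bound on a loop of degree $j_0$ or $r$, take $\beta=b$ and $\Lambda=2$.
- For a lower bound on such a loop $F'$, take $F=b-F'$, $\beta=b-1/b$ and $\Lambda=(b-1/(2b))/\beta$.

A union bound over these $O(n)$ events finishes the proof. ∎

**Lemma 14 (Queries Are Ratios of Loops).** *Let $\vartheta=A_n/B_n\in[-1,1]$, with $0/0=0$. In both models,*
$$\mathbb E\big[|\theta-\vartheta|\,\big|\,d_t\big]\le Ce^{-cn}.$$

**Proof.** The fitted model is itself an admissible true model, so it suffices to treat $\mathbf U$.

*Step 1: A weighted bound.* By (2),
$$\gamma|\theta-\vartheta|\le\int\left|\frac{A_n(v)}{B_n(v)}-\vartheta\right|B_n(v)\,\lambda^p(dv).$$
The absolute difference in the integrand is always at most $2$. Where part 1 of Lemma 13 holds, it equals
$$\frac{|\Delta(v)|}{B_n(v)R(v)\,B_n}\le16b^2|\Delta(v)|.$$
Take $\omega=B_n(v)$. Lemma 12 applied to $\Delta^2$, together with (5) and Cauchy–Schwarz, gives $\int|\Delta|\,d\mathbb M^{\mathbf U}_\omega\le bM\rho^n$. With Lemma 13, this yields
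$$\mathbb E[\gamma|\theta-\vartheta|\mid d_t]\le Ce^{-cn}.$$

*Step 2: Removing the weight.* Take $\omega=Q$. Where part 2 of Lemma 13 holds, $R(v)>0$ and hence $B_r(v)\ge Q(v)/(4b^2)$. Let $\varepsilon(u)$ be the integral of $Q$ over the remaining $v$. Then $\mathbb E[\varepsilon\mid d_t]\le Ce^{-cn}$.

Since $Q$ integrates to one, (2) gives $\gamma\ge(1-\varepsilon)/(4b^2)$. By Markov's inequality, $\mathbb P(\gamma<1/(8b^2)\mid d_t)\le Ce^{-cn}$. The claim follows from
$$|\theta-\vartheta|\le8b^2\gamma|\theta-\vartheta|+2\cdot\mathbf 1\{\gamma<1/(8b^2)\}.\qquad∎$$

### A.4 Proof of Theorem 4

Take $n=\lfloor N/20\rfloor$ and $J=\lfloor n/j_0\rfloor$. The left side of the theorem is at most $2$. The case $n\le j_0$ is therefore covered by enlarging $C$. So is the case $m>J$, since then $2\le2^{m-J}$. Assume $n>j_0$ and $m\le J$.

**Step 1: An analytic representation.** For each query and complex $\zeta$, put
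$$\mathcal A(\zeta)=A_{j_0}+\sum_{j_0<j\le n}(A_j-A_{j-1})\zeta^j.$$
Define $\mathcal B(\zeta)$ likewise from $(B_j)$, and set
$$\Psi(\zeta)=\frac{\mathcal A(\zeta)}{2b-\zeta\{2b-\mathcal B(\zeta)\}}.$$
Let $G$ be the event that, for all $m$ queries, $(A_j)$ is tame and $(B_j)$ is positively tame. On $G$ we have $\Psi(1)=\vartheta$. For $|\zeta|\le\rho^{-1/4}$, the choice of $j_0$ also gives
$$|\mathcal A(\zeta)|\le3b,\qquad|2b-\mathcal B(\zeta)|\le2b-\frac1{4b}.$$
Choose a constant $\Gamma\in(1,\rho^{-1/4}]$ with $\Gamma(2b-1/(4b))\le2b-1/(8b)$. On $G$, each $\Psi$ is analytic and bounded by $24b^2$ on the disc $|\zeta|\le\Gamma$.

**Step 2: Truncation.** As a formal power series,
$$\Psi=\frac{\mathcal A}{2b}\sum_{l\ge0}\Big[\zeta\Big(1-\frac{\mathcal B}{2b}\Big)\Big]^l.$$
The coefficient of $\zeta^i$ has loop degree at most $j_0(i+1)$ in $\mathcal A$, and at most $j_0i$ in the bracket. Hence the coefficient of $\zeta^i$ in $\Psi^1\cdots\Psi^m$ is a loop polynomial of degree at most $j_0(m+i)$.

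Let $P$ be the sum of these coefficients over $0\le i\le J$. It has degree at most $2n$ and does not involve $v$. On $G$, Cauchy's coefficient estimate gives
$$\Big|P-\prod_{i=1}^m\vartheta^i\Big|\le\frac{(24b^2)^m\,\Gamma^{-J}}{\Gamma-1}.\tag{7}$$

**Step 3: The exceptional event.** In the fitted model $G$ always holds, so $|P|\le C^m$ there. Lemma 12 then gives $\mathbb E[P^2\mid d_t]\le C^{2m}$ in the true model. By Lemma 13, $\mathbb P(G^c\mid d_t)\le Cme^{-cn}$. Combining Cauchy–Schwarz on $G^c$ with (7) on $G$, we obtain in both models
$$\mathbb E\Big[\Big|P-\prod_i\vartheta^i\Big|\ \Big|\ d_t\Big]\le C^me^{-cn}.$$

Finally, $|\prod_i\theta^i-\prod_i\vartheta^i|\le\sum_i|\theta^i-\vartheta^i|$, which Lemma 14 controls. By Lemma 12, $P$ has the same expectation in both models. The triangle inequality completes the proof. ∎

### A.5 Proofs of Corollary 5 and Proposition 6

**Proof of Corollary 5.** The ACATE lies in $[-1,1]$ and is a difference of two queries. By Theorem 4 and the binomial formula, its $m$th moments differ by at most $C^me^{-cN}$. The cases $m=1,2$ give the risk bound.

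Let $h$ be 1-Lipschitz on $[-1,1]$ with $h(0)=0$. Jackson's theorem gives a polynomial of degree at most $m$ within $C/m$ of $h$ in sup norm. Its Chebyshev coefficients are bounded by a universal constant. By the three-term recurrence, the absolute monomial coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. Those of the approximant therefore sum to at most $C3^m$.

Kantorovich duality now gives $\mathsf W_1\le C/m+C^me^{-cN}$. Take $m=\lfloor c'N\rfloor$ for a small enough constant $c'$. Bounded values of $N$ are covered by $\mathsf W_1\le2$. ∎

**Proof of Proposition 6.** The relative error bound passes to marginals. It also passes to tied paths, by the $L^1$ convergence in Lemma 11. After normalizing the posteriors, the relative error is at most $(1+\delta)/(1-\delta)-1\le4\delta$. By (3) and $|\varphi|\le1$, Lemma 12 then holds with additive error
$$4\delta\,b^{4n+1}\|F\|,$$
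where $\|F\|$ is the sum of the absolute coefficients of $F$. We check each use of that lemma.

- In (6), the power has norm at most $(b+1)^{4n}$, and the divisor in Markov's inequality is at least $\rho^{2n}$.
- The polynomials $1$ and $\Delta^2$ have norm at most $4$.
- The coefficient norms of $\mathcal A/(2b)$ and $1-\mathcal B/(2b)$ are majorized by the series $1/(1-\zeta)$ and $2/(1-\zeta)$. Those of $\Psi$ are thus majorized by $1/(1-3\zeta)$. Evaluating at $\zeta=1/6$ gives $\|P\|\le2^m6^J\le12^n$, and so $\|P^2\|\le144^n$.

Every additional error is at most $\delta C_1^n$ for a constant $C_1=C_1(p,\kappa)>1$. Choose $n$ to be the largest integer with $n\le N/20$ and $\delta C_1^n\le e^{-n}$. All the preceding estimates then retain their form, which proves the claim. ∎

### A.6 Proofs of Theorems 7 and 8

**Proof of Theorem 7.** In the adjustment case, $(\mathbf X_{t+1},W_{t+1})$ is independent of the latent variable given $\mathcal D_t$, in each model. At the context $(S_t,\mathbf X_{t+1})$, both posterior mean ACATEs therefore equal
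$$\bar\tau_t=\mathbb E[Y_{t+1}\mid\mathbf H_{t+1},W_{t+1}=1]-\mathbb E[Y_{t+1}\mid\mathbf H_{t+1},W_{t+1}=0].$$
The conditional law of $\mathbf X_{t+1}$ has a $\nu_X$-density, so Corollary 5 applies at this context. Under any coupling,
$$\mathbb E(\tau_{\mathbf U}-\tau_{\mathbf Z})^2\le2\mathbb E(\tau_{\mathbf U}-\bar\tau_t)^2+2\mathbb E(\tau_{\mathbf Z}-\bar\tau_t)^2\le4\mathbb E(\tau_{\mathbf Z}-\bar\tau_t)^2+Ce^{-c(T-t)}.$$

Let $\mathrm{KL}_w$ be the Kullback–Leibler divergence of $f_{\mathbf Z}(\cdot\mid S_t,\mathbf X_{t+1},w)$ from its posterior average. By Pinsker's inequality, the squared difference of their means is at most $\mathrm{KL}_w/2$. Using the propensity bound,
$$\mathbb E(\tau_{\mathbf Z}-\bar\tau_t)^2\le\mathbb E[\mathrm{KL}_0+\mathrm{KL}_1]\le\eta^{-1}I(\mathbf Z;Y_{t+1}\mid\mathbf H_{t+1},W_{t+1}).$$
Sum over $t$. The chain rule bounds the sum of the information terms by $I(\mathbf Z;\mathcal D_T)$, and the exponential terms sum to at most $C$.

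For $K$ values, the information is at most the entropy, hence at most $\log K$. In the Lipschitz case, divide $[0,1]^{d_z}$ into cubes of side $1/\lceil LT\rceil$. The cube index has entropy at most $d_z\log\lceil LT\rceil$. Within a cube, the log-likelihood differs from that at the center by at most $1$. The conditional information given the index is therefore at most $1$. ∎

**Proof of Theorem 8.** We first show that the infinite path $\mathcal D_\infty$ determines $f_{\mathbf Z}$. Let $\Sigma_z$ be the law of $p+1$ observations with density $q_\infty(s)k_z(o\mid s)$. Fix a measurable function $h$ of $p+1$ observations with $|h|\le1$.

Split the periods after $p$ into blocks of length $j>p$. In each block, evaluate $h$ on the last $p+1$ observations and divide by the product of the block's factors $g_t$. For fixed $j$, these variables are uniformly bounded. By (4), their conditional means given $\mathbf Z$ and the past are within $C\rho^j$ of $\int h\,d\Sigma_{\mathbf Z}$.

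Apply the strong law for bounded martingale differences, and then let $j\to\infty$. This shows that $\int h\,d\Sigma_{\mathbf Z}$ is almost surely a function of $\mathcal D_\infty$. Countably many $h$ determine $\Sigma_{\mathbf Z}$. By positivity, $\Sigma_{\mathbf Z}$ determines $f_{\mathbf Z}$ almost everywhere.

Now fix $w$ and Borel sets $E,E'$, and put
$$\Theta_u=\int_E\int_{E'}f_u(y\mid s,x,w)\,\mu(dy)\,(\lambda^p\otimes\nu_X)(ds,dx).$$
Apply Theorem 4 with one and with two free contexts, integrate over them, and let $T\to\infty$. This gives $\mathbb E[\Theta_{\mathbf U}^m\mid\mathcal D_t]=\mathbb E[\Theta_{\mathbf Z}^m\mid\mathcal D_t]$ for $m=1,2$.

Letting $t\to\infty$ yields $\mathbb E[\Theta_{\mathbf U}^m\mid\mathcal D_\infty]=\Theta_{\mathbf Z}^m$. Hence $\mathbb E(\Theta_{\mathbf U}-\Theta_{\mathbf Z})^2=0$. Taking both values of $w$, and $E,E'$ in countable generating algebras, proves $f_{\mathbf U}=f_{\mathbf Z}$ almost everywhere.

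Under the last hypothesis, this countable family of functions $\Theta_u$ defines a Borel injection. Its inverse is Borel by the Lusin–Souslin theorem. Applying the inverse to the values $\Theta_{\mathbf Z}$ recovers $\mathbf U$. ∎

### A.7 Proofs of Propositions 9 and 10

All examples have no covariates, independent fair-coin treatments, and uniform $\mu$.

**Proof of Proposition 9.** Let the first $p$ outcomes be independent and uniform, whatever the latent value. The posterior at $t=p$ is then the prior. In both examples, all densities lie in $[1/2,3/2]$.

*Part 1.* Take $\mathcal Y=\{0,1\}$. Later outcomes equal $1$ with probability $1/2$ without treatment and $u$ with treatment, so $\tau_u=u-1/2$. Put
$$J=N+1,\qquad u_i=\tfrac12+\tfrac14\cos(i\pi/J)\quad(0\le i<2J).$$
Let $\mathbf U=u_i$ for a uniform even index $i$, and $\mathbf Z=u_i$ for a uniform odd index.

Trigonometric polynomials of degree below $J$ have equal averages over these two grids. Every path likelihood is a polynomial in $u$ of degree at most $N$, so the data laws agree. Between consecutive nodes, the two distribution functions differ by exactly $1/J$ in absolute value. The nodes span an interval of length $1/2$, so $\mathsf W_1=1/(2J)$.

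*Part 2.* Take $\mathcal Y=\{0,\frac12,1\}$ and $u\in[1,2]$. Give the three outcomes the probabilities
$$\Big(\frac13,\ \frac13-\frac w{6u},\ \frac13+\frac w{6u}\Big)\ \text{ after outcome }0,\qquad\Big(\frac u4,\ \frac{4-u}8,\ \frac{4-u}8\Big)\ \text{ otherwise}.$$
After outcome $0$, we have $\tau_u=1/(12u)$.

Each exit from $0$ contributes a linear polynomial divided by $u$. Each entry into $0$ from another state contributes $u/4$. Exits outnumber entries by at most one. Thus $u$ times any path likelihood is a polynomial of degree at most $N+1$.

Put $J=N+2$, $u_i=1+i/J$, and
$$\sigma=\sum_{i=0}^J(-1)^i\binom Ji u_i\,\delta_{u_i}.$$
A $J$th finite difference annihilates polynomials of degree below $J$. So $\sigma$ annihilates the constants and all path likelihoods. Its positive and negative parts each have mass $\frac34 2^J$. Normalize them to obtain the two priors, which then give the same data law. Finally,
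$$\int u^{-2}\,d\sigma=J\int_0^1x^{J-1}(1-x)^J\,dx=\binom{2J}J^{-1}\ge4^{-J}.$$
When $Y_p=0$, the second moments of the ACATE therefore differ by at least $8^{-J}/108\ge8^{-N-5}$. ∎

**Proof of Proposition 10.** *Part 1.* Let $\mathbf U=(U_1,\dots,U_T)$ consist of independent uniform signs, drawn before the first period. Given $\mathbf U$, the past and $W_t=w$, let the binary outcome $Y_t$ equal $1$ with probability $\frac12+\frac14(2w-1)U_t$.

The observed treatments and outcomes are independent fair coins, so a constant $\mathbf Z$ fits. The true ACATE in period $t$ is $U_t/2$. Every value of $\mathbf U$ has positive posterior probability given any history. Hence $\mathbf U$ is not a function of $(\mathbf Z,\mathbf H_T)$.

*Part 2.* Take $\mathcal Y=[0,1]$. Consider the half-open dyadic cubes $I_1\times\dots\times I_T$ whose sides are pairwise disjoint and have length at most $1/(2T)$. The maximal such cubes partition $[0,1]^T$ up to a null set. Let $\mathbf U$ be one of them, chosen with probability equal to its volume.

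Given $\mathbf U$, draw $Y_1$ uniformly from $I_1$. If the previous outcome lies in $I_i$ with $i<T$, draw the next one uniformly from $I_{i+1}$. Otherwise draw it uniformly from $[w/2,(w+1)/2]$. This kernel is time-homogeneous, and its density is bounded for each $u$.

The observed outcomes are independent, uniform and independent of the treatments, so a constant $\mathbf Z$ fits. Yet $\tau_u=1/2$ on a set of windows of measure at least $1/2$, and $\tau_u=0$ elsewhere. ∎
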